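# Fictitious Play with Unequal Recall in Pure Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players repeatedly play an $N\times N$ pure coordination game. One best replies to his opponent's last $k$ actions, the other to his opponent's last $m$ actions, and ties are broken at random. We show that they coordinate almost surely, in every such game and from all initial memories, if and only if $k+1$ and $m+1$ are coprime. For all other recalls we determine the games in which they can fail and the cycles in which they can be caught. In games without ties the outcome is settled within $(2\min\{k,m\}+1)(k+m)$ stages, whatever the number of actions. Coprimality also yields convergence in $2\times N$ identical interest games without ties, but it does not suffice in all identical interest coordination games.

**JEL Classification Numbers:** C72, D83.

**Keywords:** Learning, Fictitious Play, Bounded Recall, Pure Coordination Games.

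## 1. Introduction

Suppose that two players meet repeatedly and earn a positive payoff only when they choose the same action. Under Brown's (1951) *Fictitious Play* (FP), each chooses a best reply to the empirical distribution of the other's past actions. Under *Bounded Fictitious Play* (BFP), he uses only a fixed number of recent observations, called his recall. Fudenberg and Kreps (1993) observed that FP players may miss each other at every stage. Sela and Herreiner (1997) showed that this is exceptional in $2\times2$ coordination games, whereas two BFP players with the same recall can fail on an open set of games.

The usual remedies add randomness, through incomplete sampling (Young (1993)) or inertia (Marden, Arslan and Shamma (2009)).[^1] We ask whether a difference between the two recalls can do the same work. Which pairs of recalls $k$ and $m$ guarantee coordination?

The answer depends only on
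$$g=\gcd(k+1,m+1).$$
With random tie-breaking, the players coordinate almost surely in every pure coordination game, from all initial memories, if and only if $g=1$. Thus recalls 1 and 2 always suffice, and so do 100 and 101, while 99 and 101 do not. If $g>1$, failure almost surely takes the form of a cycle on two actions that repeats every $g$ stages, and one equation identifies the games that have such a cycle. In games without ties the process is deterministic, and we bound the time to coordination independently of the payoffs and of the number of actions.

With two actions and no ties the reason is simple. A player with recall $k$ can be missed at every stage only by a sequence of period $k+1$, so joint failure requires the two periods $k+1$ and $m+1$.[^2] The main work is to reduce $N$ actions to two. Sela and Herreiner state such a reduction without proof (their footnote 8). Their players start from an initial belief, and in the absence of ties only the two actions chosen at the first stage are ever used. From arbitrary memories, such as those left by mistakes or by a change of payoffs, forgetting an observation can lead a player to a third action. We show that this cannot go on for long in a game without ties.

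Finally we examine the role of the zeros off the diagonal. Coprimality still gives convergence in identical interest games without ties if one player has only two actions. On the other hand, every pair of unequal recalls fails in some identical interest game arbitrarily close to a pure coordination game, although FP beliefs approach equilibrium in all identical interest games (Monderer and Shapley (1996)).

[^1]: Jaggard, Lutz, Schapira and Wright (2014) construct deterministic uncoupled rules with bounded recall that reach a pure equilibrium whenever one exists. Their rules are designed for that purpose and are not best replies to empirical frequencies.

[^2]: This is a case of a known phenomenon. Cosnard, Moumida, Goles and de St. Pierre (1988) use an energy function to show that the periods of a single threshold automaton with $k$ symmetric memory weights divide $k+1$. The proof of our Theorem C is in the spirit of their method.

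## 2. Preliminaries

Both players have the action set $A$, with $|A|=N\ge2$. In a *coordination game* every profile $(a,a)$ is a strict equilibrium. In a *pure coordination game* the profile $(a,a)$ pays $u_a>0$ to player 1 and $v_a>0$ to player 2, and all other profiles pay zero. Games are pure coordination games unless stated otherwise.

At stage $t\ge1$ player 1 chooses $x_t$ and player 2 chooses $y_t$. They *coordinate* if $x_t=y_t$. Their recalls are $k\ge1$ and $m\ge1$, and their *memories* at stage $t$ are
$$(y_{t-k},\dots,y_{t-1})\qquad\text{and}\qquad(x_{t-m},\dots,x_{t-1}).$$
The memories at stage 1 are arbitrary. Each player chooses a best reply to the empirical distribution of his memory. *Random tie-breaking* means that, for some $\eta>0$ and after every history, each pair of best replies has probability at least $\eta$.

Let $n_a(t)$ be the number of times $a$ occurs in player 1's memory at stage $t$, and call $u_an_a(t)$ the *score* of $a$. Player 2's scores are defined in the same way. The best replies are the actions with the highest score, so a player only chooses actions that occur in his memory.

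From one stage to the next, the score of the action just played by the opponent cannot fall, and no other score can rise. Hence:

$(*)$ If $x_t=y_t=a$, then $a$ is a best reply for both players at stage $t+1$.

A game is *tie-free* if the numbers $u_an$ $(a\in A,\ 1\le n\le k)$ are pairwise distinct, and so are the numbers $v_an$ $(a\in A,\ 1\le n\le m)$. The tie-free games form an open set of full measure. In such a game best replies are unique, and by $(*)$ players who coordinate once do so forever.

Given distinct actions $a$ and $b$, put
$$q=\frac{u_b}{u_a+u_b},\qquad p=\frac{v_b}{v_a+v_b},\qquad h=\lceil kq\rceil,\qquad h'=\lceil mp\rceil .$$
Here $p$ and $q$ are the probabilities of $a$ in the mixed equilibrium on $\{a,b\}$. If $kq$ is not an integer, then
$$n_a(t)\ge h\ \Rightarrow\ u_an_a(t)>u_bn_b(t),\qquad n_b(t)\ge k+1-h\ \Rightarrow\ u_bn_b(t)>u_an_a(t). \tag{1}$$
This holds whatever else is in the memory, since $n_a(t)+n_b(t)\le k$. The same applies to player 2, with $m,p,h'$ in place of $k,q,h$.

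The pair $\{a,b\}$ is *resonant* if neither $kq$ nor $mp$ is an integer and
$$\frac{h}{k+1}+\frac{h'}{m+1}=1. \tag{2}$$
The definition is symmetric in $a$ and $b$. Equation (2) implies that $(k+1)/g$ divides $h$. Since $1\le h\le k$, we get $h/(k+1)=j/g$ for an integer $j$ with $1\le j\le g-1$. In particular, no pair is resonant when $g=1$.

A sequence *has period* $r$ if any two of its terms at distance $r$ are equal. We use the theorem of Fine and Wilf (1965): a sequence of length at least $r+r'-\gcd(r,r')$ that has periods $r$ and $r'$ also has period $\gcd(r,r')$.

## 3. Results

We begin with the ways in which the players can fail. For $k=m$, cycles of this kind appear in Proposition 1 of Sela and Herreiner.

**Proposition 1:** Let $\{a,b\}$ be resonant, with $h/(k+1)=j/g$. Let $(y_t)_{t\in\mathbb Z}$ be any sequence in $\{a,b\}$ of period $g$ in which $a$ occurs $j$ times per period, and let $x_t$ be the other action of the pair. Then at every stage $x_t$ and $y_t$ are the unique best replies to the players' memories.

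*Proof:* The action $a$ occurs exactly $h$ times among $y_{t-k},\dots,y_t$. If $y_t=b$, then $n_a(t)=h$. If $y_t=a$, then $n_b(t)=k+1-h$. In both cases (1) shows that $x_t$ is the unique best reply. By (2), $a$ occurs exactly $h'$ times among $x_{t-m},\dots,x_t$, so the same argument applies to player 2. ■

We call these paths *resonant cycles*. The next theorem shows that in a tie-free game they are the only obstacle to coordination.

**Theorem A:** In every tie-free pure coordination game, from all initial memories, by stage
$$T^*=(2\min\{k,m\}+1)(k+m)$$
the players have either coordinated permanently or entered a resonant cycle. In particular, if $g=1$ they coordinate from stage $T^*$ on.

The proof uses three lemmas, in all of which the game is tie-free. The first says that a player who switches between two actions keeps to them until he is shown a third.

**Lemma 1:** Let $1\le s<t$, and let $x_s=a$ and $x_{s+1}=b\ne a$. If $y_r\in\{a,b\}$ for all $s<r<t$, then $x_t\in\{a,b\}$. The same holds with the players exchanged.

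*Proof:* Put $\alpha=n_a(s)$ and $\beta=n_b(s+1)$, and let $c\notin\{a,b\}$. At stage $s+1$ the score of $c$ is below $u_b\beta$. We claim that it is also below $u_a\alpha$. If $y_s\neq c$, this holds because the score of $c$ has not risen since stage $s$. If $y_s=c$, the score of $b$ has not risen, so $u_b\beta<u_a\alpha$ and the claim follows.

From stage $s+1$ to stage $t$, only $a$ and $b$ enter the memory. The other counts do not rise, so
$$n_a(t)+n_b(t)\ge n_a(s+1)+n_b(s+1)\ge\alpha+\beta-1 .$$
Hence $n_a(t)\ge\alpha$ or $n_b(t)\ge\beta$. In either case no $c\notin\{a,b\}$ is a best reply at stage $t$. ■

Say that the players *swap at* $s$ if $x_s\neq y_s$ and $(x_{s+1},y_{s+1})=(y_s,x_s)$. By Lemma 1 and induction, after a swap both players use only those two actions forever. We now show that players who do not coordinate must swap.

**Lemma 2:** If the players do not coordinate at any of the stages $1,\dots,T$, and do not swap at any of the stages $1,\dots,T-1$, then $T\le2\min\{k,m\}(k+m)$.

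*Proof:* By symmetry it suffices to show that $T\le2k(k+m)$. Let $\lambda_t$ be player 1's highest score at stage $t$. Call a stage $t\le T$ *low* if $\lambda_t\le\lambda_s$ for all $1\le s\le t$, and in that case call $\lambda_t$ a *low value*. Stage 1 is low, and the values at successive low stages do not increase.

*Step 1: the stages that are not low.* Let $s$ be low, with $(x_s,y_s)=(c,a)$. Suppose that none of the stages $s+1,\dots,t$ is low, where $s<t\le T$. We claim that there is an action $b\notin\{a,c\}$ such that
$$(x_r,y_r)=(a,b)\quad\text{for all } s<r\le t,$$
and that $t\le s+k$.

For each such $r$ we have $\lambda_r>\lambda_s$. The score of $x_r$ has therefore risen since stage $s$, and so
$$x_r\in\{y_s,\dots,y_{r-1}\}. \tag{3}$$
In particular $x_{s+1}=a$. Put $b=y_{s+1}$. Then $b\ne a$ because there is no coordination, and $b\ne c$ because there is no swap.

Now let $s+1<r\le t$, and assume that $(a,b)$ is played at stages $s+1,\dots,r-1$. By (3), $x_r\in\{a,b\}$. Player 2 switched from $a$ to $b$ between stages $s$ and $s+1$, so Lemma 1 gives $y_r\in\{a,b\}$. As coordination and swaps are excluded, $(x_r,y_r)=(a,b)$.

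Finally, $x_t=a$ must occur in player 1's memory at stage $t$, and player 2 last played it at stage $s$. Thus $t\le s+k$.

*Step 2: each low value accounts for at most $2k$ stages.* Let $s$ and $s'$ be the first and last low stages with a given value. All low stages between them have this value too. Since the game is tie-free, player 1 chooses the same action $c$ at all of them.

Player 2 does not choose $c$ at these stages, and by Step 1 he does not choose it at the other stages between $s$ and $s'$. Yet $c$ is in player 1's memory at stage $s'$. Hence $s'\le s+k-1$. By Step 1, at most $k$ consecutive stages that are not low follow $s'$.

*Step 3: there are at most $k+m$ low values.* Let $\nu_c$ be the number of times $c$ occurs among $y_{1-k},\dots,y_m$, so that $\sum_c\nu_c=k+m$. Suppose that player 1 chooses $c$ for the first time at stage $t_c\ge1$.

If $y_s=c$ with $s>m$, then $c$ is in player 2's memory at stage $s$. That memory contains no initial data, so $t_c<s$. It follows that $n_c(t_c)\le\nu_c$.

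A low stage $t$ with $x_t=c$ satisfies $t\ge t_c$, and hence $\lambda_t\le\lambda_{t_c}$. Its value is therefore $u_cn$ with $1\le n\le\nu_c$. Summing over $c$ gives at most $k+m$ low values.

Steps 2 and 3 give $T\le 2k(k+m)$. ■

**Lemma 3:** If $a\neq b$ and $\{x_t,y_t\}=\{a,b\}$ at $L=k+m+2-g$ consecutive stages, then from the first of these stages on the play is a resonant cycle.

*Proof:* Since the game is tie-free, neither $kq$ nor $mp$ is an integer. Note that $L\ge\max\{k,m\}+1$.

Take any $k+1$ consecutive stages among the $L$. If player 2 chooses $a$ at more than $h$ of them, then $n_a(t)\ge h$ at the last such stage $t$. By (1), $x_t\ne b$, which contradicts $y_t=a$. In the same way, he cannot choose $b$ at more than $k+1-h$ of them. So he chooses $a$ at exactly $h$ of them. Comparing neighbouring blocks of $k+1$ stages shows that $(y_t)$ has period $k+1$ on the $L$ stages.

Likewise, player 1 chooses $a$ exactly $h'$ times in any $m+1$ consecutive stages among the $L$. Thus $(x_t)$, and with it $(y_t)$, has period $m+1$. By the theorem of Fine and Wilf, $(y_t)$ has period $g$ on these stages.

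If $a$ occurs $j$ times in a period of $(y_t)$, then $h/(k+1)=j/g$ and $h'/(m+1)=1-j/g$. So the pair is resonant. After the $L$ stages both memories are those of a resonant cycle, and by Proposition 1 the play continues along it. ■

*Proof of Theorem A:* If the players coordinate by stage $T^*$, they do so forever. Otherwise, by Lemma 2, they swap at some stage $s\le T^*-(k+m)$. From then on they use two actions $a$ and $b$, so $\{x_t,y_t\}=\{a,b\}$ for $s\le t\le T^*$. These are at least $k+m+1\ge L$ stages, and Lemma 3 applies. ■

We can now allow ties and answer our question.

**Theorem B:** Let ties be broken at random. In every pure coordination game, from all initial memories, almost surely the players either coordinate on one action from some stage on or enter a resonant cycle. Consequently:

1. In a given game, they coordinate almost surely from all initial memories if and only if no pair of actions is resonant.
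2. For each $N\ge2$, they do so in all $N\times N$ pure coordination games if and only if $k+1$ and $m+1$ are coprime.
3. The $2\times2$ games in which they can fail form $g-1$ open rectangles in the unit square of pairs $(p,q)$, with total area $(g-1)/(km)$.

*Proof:* Fix the game $G$. Call a pair of memories *final* if both consist of one and the same action, or if they belong to a resonant cycle of $G$. From final memories the continuation is unique and has the required form. There are finitely many pairs of memories, and a best reply path of length $\ell$ has probability at least $\eta^\ell$. It is therefore enough to find, from each pair of memories, a best reply path to a final pair. By $(*)$, any path that reaches coordination can be extended to such a path.

Choose a tie-free game $\tilde G$ so close to $G$ that, at every memory, the best reply in $\tilde G$ is a best reply in $G$. We may also require the following for every pair of actions: $\lceil k\tilde q\rceil=\lceil kq\rceil$ if $kq$ is not an integer, $\lceil k\tilde q\rceil\in\{kq,kq+1\}$ if it is, and likewise for $mp$.

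Follow the play of $\tilde G$. By Theorem A it reaches coordination or a resonant cycle of $\tilde G$ on some pair $\{a,b\}$. In the second case, continue until both memories belong to the cycle. If neither $kq$ nor $mp$ is an integer, this is also a resonant cycle of $G$.

Suppose instead that, say, $kq$ is an integer. Along the cycle, $n_a(t)$ takes both values $\lceil k\tilde q\rceil-1$ and $\lceil k\tilde q\rceil$, so at some stage it equals $kq$. At that stage both $a$ and $b$ are best replies for player 1 in $G$, and he can match player 2. This proves the main assertion.

Part 1 now follows from Proposition 1. A pair is resonant exactly when, for some $j\in\{1,\dots,g-1\}$,
$$\frac{j(k+1)}g-1<kq<\frac{j(k+1)}g,\qquad \frac{(g-j)(m+1)}g-1<mp<\frac{(g-j)(m+1)}g .$$
These conditions describe $g-1$ disjoint rectangles in the unit square, each of area $1/(km)$. Parts 2 and 3 follow. ■

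Thus, in pure coordination games, two recalls that differ by one always lead to coordination. A player with recall $k$ is sure to coordinate with every opponent of shorter recall exactly when $k+1$ is prime.

For two actions the time bound can be made exact. When $g=1$, the next result shows that the worst case is stage $k+m+1$.

**Proposition 2:** In a tie-free $2\times2$ pure coordination game, players who have not coordinated by stage $L=k+m+2-g$ never do. If neither of $k+1$ and $m+1$ divides the other, there are such a game and initial memories for which they first coordinate at stage $L$.

*Proof:* The first assertion follows from Lemma 3. For the second we use the standard construction showing that the bound of Fine and Wilf is sharp. Since $g<\min\{k+1,m+1\}$, we have $L-1\ge\max\{k+1,m+1\}$.

Join two elements of $\{1,\dots,L-1\}$ if they differ by $k+1$ or $m+1$. This graph has $L-2-g$ edges, and hence at least $g+1$ components. Each component lies in one residue class modulo $g$, so some component is a proper subset of its class. Put $y_t=a$ on that component and $y_t=b$ elsewhere, and let $x_t$ be the other action. Both sequences have periods $k+1$ and $m+1$, but not period $g$.

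Let $h$ be the number of $a$'s in $k+1$ consecutive terms of $y$, and $h'$ the number in $m+1$ consecutive terms of $x$. The sequences are not constant, so $1\le h\le k$ and $1\le h'\le m$. Choose a tie-free game with $\lceil kq\rceil=h$ and $\lceil mp\rceil=h'$. Form the initial memories by extending $y$ backwards with period $k+1$, and $x$ backwards with period $m+1$.

The computation in Proposition 1 shows that the players follow $(x_t,y_t)$ up to stage $L-1$. This path does not have period $g$, so by Lemma 3 they coordinate at stage $L$. ■

We turn to games with other payoffs off the diagonal. A game has *identical interests* if both players have the same payoff function $U$. If one player has only two actions, $g$ again governs the outcome.

**Theorem C:** Consider a $2\times N$ game with identical interests in which each player has a unique best reply to every memory. From all initial memories, the play eventually has period $g$. In particular, if $g=1$ the players eventually repeat a strict pure equilibrium.

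*Proof:* Call player 1's actions 0 and 1, and put $d(y)=U(1,y)-U(0,y)$. If player 2 remembers $M$ ones, his best reply $B(M)$ maximizes $mU(0,y)+Md(y)$. Hence $\varphi(M)=d(B(M))$ is nondecreasing on $\{0,\dots,m\}$, and $\Phi(w)=\sum_{r=0}^{w-1}\varphi(r)$ is convex on $\{0,\dots,m+1\}$.

The process is deterministic and has finitely many states, so it enters a periodic path. Extend that path to all $t\in\mathbb Z$, and put
$$M_t=\sum_{s=t-m}^{t-1}x_s,\qquad V_t=M_t+x_t,\qquad D_t=\sum_{s=t-k}^{t-1}\varphi(M_s).$$
Then $D_t\ne0$, and $x_t=1$ exactly when $D_t>0$. Also $V_t-V_{t-1}=x_t-x_{t-m-1}$.

Since $V_s\in\{M_s,M_s+1\}$, convexity gives $\varphi(M_s)(w-V_s)\le\Phi(w)-\Phi(V_s)$ for every $w\in\{0,\dots,m+1\}$. Summing over one period of the path,
$$\sum_tD_t(x_t-x_{t-m-1})=\sum_s\varphi(M_s)(V_{s+k}-V_s)\le\sum_s\big(\Phi(V_{s+k})-\Phi(V_s)\big)=0 .$$
Each term on the left is nonnegative, and is positive unless $x_t=x_{t-m-1}$. So $(x_t)$ has period $m+1$, $V_t$ equals a constant $V$, and $y_t=B(V-x_t)$.

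If $(x_t)$ is constant, so is the play. Otherwise $1\le V\le m$ and
$$D_t=k\varphi(V)-\big(\varphi(V)-\varphi(V-1)\big)\sum_{s=t-k}^{t-1}x_s .$$
Both signs of $D_t$ occur. Hence there is an integer $\ell$, with $1\le\ell\le k$, such that $x_t=1$ exactly when $\sum_{s=t-k}^{t-1}x_s<\ell$.

As in Lemma 3, looking at the last occurrence shows that $k+1$ consecutive terms of $(x_t)$ contain at most $\ell$ ones and at most $k+1-\ell$ zeros. They therefore contain exactly $\ell$ ones, and $(x_t)$ has period $k+1$. So $(x_t)$ and $(y_t)$ have period $g$. If $g=1$ the play is constant, and each action is the unique best reply to the other. ■

Theorems B and C have no common extension to all identical interest coordination games.

**Proposition 3:** Let $k\ne m$ and $N=k+m$. Arbitrarily close to the $N\times N$ pure coordination game with $u_a=v_a=1$, there is an identical interest coordination game with the following property. From some initial memories, best replies are always unique, the players never coordinate, and they receive the lowest payoff of the game at every stage.

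*Proof:* We may assume that $k<m$. Let $A=\mathbb Z_N$ and $0<\varepsilon<1/3$. Put $U(x,y)=f(x-y)$, where
$$f=\delta_0+\varepsilon\,(\delta_{1-k}+2\delta_{m-1}-2\delta_m)$$
and $\delta_r$ is the indicator of the residue $r$. This is a coordination game. Consider the path $x_t=t-k$, $y_t=t$ for $t\in\mathbb Z$. Its payoff is always $f(-k)=f(m)=-2\varepsilon$, the minimum of $f$.

Against his memory, player 1's action $x_t+r$ earns in total the sum of $f$ over the arc $\{r+1-k,\dots,r\}$. Player 2's action $y_t-r$ earns the sum of $f$ over the arc $\{r,\dots,r+m-1\}$. We must show that $r=0$ is the unique maximizer in both cases. An arc that misses 0 has sum at most $3\varepsilon<1$.

For player 1, the arc $\{1-k,\dots,0\}$ has sum $1+\varepsilon$. Any other arc of length $k$ through 0 lies in $\{2-k,\dots,k-1\}$, and has sum 1 because $k<m$.

For player 2, the arc $\{0,\dots,m-1\}$ has sum at least $1+2\varepsilon$. Any other arc of length $m$ through 0 either omits $m-1$ or contains $m$, so its sum is at most $1+\varepsilon$. ■

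The case $(k,m)=(1,2)$ shows that Theorem C does not extend to $3\times3$ games. For $\varepsilon=0$ the path above is still a best reply path, and it uses all $k+m$ actions. So the reduction to two actions, and Theorem B itself, need some assumption on tie-breaking.

Part 2 of Theorem B also holds under the starting convention of Sela and Herreiner. There, a player whose memory is not yet full averages his observations with an initial belief that counts as one observation. After $\max\{k,m\}$ stages their process is an instance of ours, which settles the case $g=1$.

For $g>1$, take $q=1/g$ and $p=1-q$, so that $\{a,b\}$ is resonant with $j=1$. Let the initial beliefs of players 1 and 2 be supported on $\{a,b\}$ and give $a$ the probabilities $\theta$ and $1-\theta$, where $\theta\in(0,1)$ is irrational. Consider the resonant cycle in which player 2 chooses $a$ exactly $\lceil tq-\theta\rceil$ times in the first $t$ stages. In this cycle $(x_t,y_t)=(a,b)$ exactly when
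$$\frac{\theta+\lceil (t-1)q-\theta\rceil}{t}>q .$$
The left side is the probability that player 1 assigns to $a$ before his memory is full. Player 2's corresponding probability is its complement. So each player follows the cycle before his memory is full, and by Proposition 1 also afterwards.

The same computation, with $g$ replaced by $m+1$, applies when player 1 never forgets. Theorem A of Sela and Herreiner, stated in their discussion paper for an FP player against a BFP player in all $2\times2$ pure coordination games and from all initial beliefs, therefore needs an exception for such games.

We do not know whether the bound $T^*$ has the right order when $N\ge3$. For $g=1$, Proposition 2 shows that it cannot be lowered below $k+m+1$, and a bound linear in $k+m$ remains possible.

## 4. References

Brown, G. W. (1951): "Iterative Solution of Games by Fictitious Play". In *Activity Analysis of Production and Allocation*, ed. T. C. Koopmans, Wiley, New York.

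Cosnard, M., D. Moumida, E. Goles and T. de St. Pierre (1988): "Dynamical Behavior of a Neural Automaton with Memory". *Complex Systems*, 2, 161-176.

Fine, N. J. and H. S. Wilf (1965): "Uniqueness Theorems for Periodic Functions". *Proceedings of the American Mathematical Society*, 16, 109-114.

Fudenberg, D. and D. Kreps (1993): "Learning Mixed Equilibria". *Games and Economic Behavior*, 5, 320-367.

Jaggard, A. D., N. Lutz, M. Schapira and R. N. Wright (2014): "Self-Stabilizing Uncoupled Dynamics". arXiv:1403.5791.

Marden, J. R., G. Arslan and J. S. Shamma (2009): "Joint Strategy Fictitious Play with Inertia for Potential Games". *IEEE Transactions on Automatic Control*, 54, 208-220.

Monderer, D. and L. S. Shapley (1996): "Fictitious Play Property for Games with Identical Interests". *Journal of Economic Theory*, 68, 258-265.

Sela, A. and D. K. Herreiner (1997): "Fictitious Play in Coordination Games". Discussion Paper B-423, University of Bonn. Published in *International Journal of Game Theory*, 28 (1999), 189-197. Our citations refer to the discussion paper.

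Young, H. P. (1993): "The Evolution of Conventions". *Econometrica*, 61, 57-84.
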